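# Min-degree constrained minimum spanning tree problem: a short proof of NP-hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Min-Degree Constrained Minimum Spanning Tree (*md*-MST) problem asks for a cheapest spanning tree in which every node is a leaf or has degree at least $d$. Almeida, Martins and de Souza proved it NP-hard for every fixed $d\ge 4$ by a weighted reduction from $(d-1)$-Dimensional Matching. We give a proof that uses no costs and rests on one degree identity. It covers every fixed $d\ge 3$ at once, and shows that deciding feasibility is already NP-complete. The reduction, which extends a known one for $d=3$, adds pendant nodes to an instance of the Hamiltonian path problem.

*Keywords:* degree constrained spanning trees; computational complexity; Hamiltonian path

## 1. Introduction

Consider a simple connected graph $G$ with $n$ nodes and positive edge costs, together with an integer $d$. For a spanning tree $T$ of $G$, write $\deg_T(v)$ for the degree of $v$ in $T$, and call $v$ *central* if it is not a leaf. The tree is *feasible* if all its central nodes have degree at least $d$. The *md*-MST problem is to find a feasible tree of least total cost, or to report that none exists. The bound may also vary from node to node, and hardness for a common bound implies hardness for that version.

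Figure 1 shows two trees for $d=4$. The left one is feasible. The right one is not, because $v$ has degree $d-1$. This is the only obstruction that our proof uses.

```
      o o   o o                    o o
      \ /   \ /                    \ /
 s --- u --- v --- t          s --- u --- t
                                    |
                                    v
                                   / \
                                   o o
```
*Fig. 1. A feasible and an infeasible tree for $d=4$.*

The main theorem of Almeida et al. (2012, Theorem 1) states that the *md*-MST problem is NP-hard for any given integer $d$ with $4\le d\le\lfloor n/2\rfloor$. Their proof encodes $(d-1)$-Dimensional Matching in a three-layered graph with two cost values, determines the minimum cost of a spanning tree, and counts edges to recover a matching from a feasible tree of that cost. It is written out for $d=4$, and each larger $d$ calls for a matching problem of higher dimension. The case $d=3$ is conjectured there and settled in a separate note (Almeida et al., 2010).

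Feasible trees are also studied in graph theory, where they are called $[2,d-1]$-STs (Furuya and Tsuchiya, 2013). For $d=3$ they are the *homeomorphically irreducible spanning trees*. Deciding whether a graph has such a tree is NP-complete (Albertson et al., 1990), even for planar graphs of maximum degree 3 (Douglas, 1992) and for strongly chordal graphs of diameter 4 (Hanaka et al., 2025).

This work on $d=3$ is the closest to ours. The reduction from Hamiltonian paths that attaches one pendant node to each intermediate node goes back, as we recall it, to Albertson et al. (1990), and we claim nothing new for $d=3$. Attaching $d-2$ pendant nodes is also a textbook device for the Degree Constrained Minimum Spanning Tree ($d$-MST) problem, in which $d$ is an upper bound. Variants in which the input itself prescribes central nodes are shown to be hard by Dias et al. (2017) and, through Hamiltonian paths, by Hanaka and Kobayashi (2023).¹

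Our contribution is the observation that pendant nodes prove the whole theorem of Almeida et al. (2012). They force a node to be central and, at the same time, lower its remaining degree requirement from $d$ to 2. The layers, the costs and the edge count then become unnecessary, and one source problem serves every $d$. The proof uses none of the results above. Its only outside ingredient is the NP-completeness of the Hamiltonian path problem.

Section 2 characterizes feasibility for graphs with pendant nodes, and Section 3.1 deduces the theorem. Section 3.2, which that proof does not need, treats bounds that grow with $n$. Section 4 concludes.

¹ The accounts of Almeida et al. (2010) and Dias et al. (2017) are also from memory. Our direct comparison of proofs is with Almeida et al. (2012).

## 2. Characterization of feasible *md*-MST solutions with pendant nodes

Let $d\ge 3$, and let $H$ be a connected graph with two distinct nodes $s$ and $t$. Form the graph $G$ by attaching $d-2$ new pendant nodes to every node of $H$ other than $s$ and $t$.

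**Proposition 1.** *The graph $G$ has a feasible tree if and only if $H$ has a Hamiltonian path from $s$ to $t$.*

*Proof.* The spanning trees $T$ of $G$ are exactly the spanning trees $S$ of $H$ with all the new edges added. Every node $v\ne s,t$ of $H$ therefore satisfies

$$\deg_T(v)=\deg_S(v)+d-2. \tag{1}$$

If $S$ is a path from $s$ to $t$, then these nodes have degree $d$ in $T$ and all other nodes are leaves, so $T$ is feasible.

Otherwise some node of $S$ lies off the $s$–$t$ path of $S$, and a node $v$ farthest in $S$ from that path is a leaf of $S$ other than $s$ and $t$. By (1), $\deg_T(v)=d-1$. Since $1<d-1<d$, the tree $T$ is not feasible. □

## 3. The computational complexity of the *md*-MST problem

### 3.1. Fixed degree bounds

The problem Hamiltonian Path Between Two Points asks whether a given graph $H$ has a path that joins two given nodes $s\ne t$ and visits every node exactly once. It is NP-complete (Garey and Johnson, 1979, Section 3.1.4 and problem GT39). We may assume that $H$ is connected and has $m\ge 4$ nodes, since all other instances are trivial.

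**Theorem 1.** *For every fixed integer $d\ge 3$, the md-MST problem is NP-hard on instances with $d\le\lfloor n/2\rfloor$, even with unit costs. Moreover, deciding whether a feasible tree exists is NP-complete.*

*Proof.* Given $(H,s,t)$, build the graph $G$ of Section 2, with unit costs. This takes polynomial time, and $G$ has $n=2+(m-2)(d-1)\ge 2d$ nodes. By Proposition 1, $G$ has a feasible tree exactly when $(H,s,t)$ is a yes-instance. A feasible tree is a certificate for membership in NP. □

This completes the proof of the theorem of Almeida et al. (2012). The optimization problem remains hard when a feasible tree is guaranteed to exist.

**Corollary 1.** *For every fixed integer $d\ge 3$, the md-MST problem is NP-hard on complete graphs with $n\ge 2d$ nodes and costs in $\{1,2\}$.*

*Proof.* Add all the missing edges to $G$, each with cost 2. Every spanning star is now feasible, and the optimal cost is $n-1$ exactly when $G$ has a feasible tree. □

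### 3.2. Degree bounds that grow with $n$

The range $d\le\lfloor n/2\rfloor$ suggests letting $d$ depend on $n$. The same reduction handles bounds up to $n^{1-\varepsilon}$.

**Corollary 2.** *Fix $0<\varepsilon<1$. Let $f$ be an integer-valued function, computable in time polynomial in $n$, with $3\le f(n)\le n^{1-\varepsilon}$ for all large $n$. Then the md-MST problem is NP-hard on instances with $d=f(n)$.*

*Proof.* We may assume that $m$ exceeds any given constant. Put $n=m^{\lceil 1/\varepsilon\rceil}$ and $d=f(n)$, so that $d\ge3$ and $md\le n$. The graph $G$ of Section 2 has

$$2+(m-2)(d-1)\le (m-1)d\le n-d$$

nodes. Bring the number of nodes up to $n$ by attaching pendant nodes to $s$. There are at least $d$ of them, so $s$ meets its degree constraint in every spanning tree. The proof of Proposition 1 still applies, with $s$ now central instead of a leaf. The construction takes time polynomial in $m$. □

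Some restriction on the growth of $d$ is necessary unless $\mathrm P=\mathrm{NP}$.

**Proposition 2.** *For every fixed $\varepsilon>0$, the md-MST problem is solvable in polynomial time on instances with $d\ge\max\{3,\varepsilon n\}$.*

*Proof.* Assume $n\ge3$. We first repeat the count of Almeida et al. (2012, Corollary 1). If a feasible tree has $k$ central nodes, summing degrees gives $kd+(n-k)\le 2(n-1)$. Hence

$$1\le k\le\frac{n-2}{d-1}\le\frac{2}{\varepsilon}.$$

The central nodes form a subtree, and every leaf is adjacent to one of them.

Now enumerate the polynomially many nonempty subtrees $C$ of $G$ with at most $2/\varepsilon$ nodes. For each, seek a cheapest way to join every node outside $C$ to one neighbor in $C$, so that each $v\in C$ receives at least $d-\deg_C(v)$ nodes. This is a minimum cost flow problem with integer bounds, so an integral optimum can be found, or infeasibility detected, in polynomial time (Ahuja et al., 1993). Every such assignment gives a feasible tree, and every feasible tree arises from one. The cheapest tree found is therefore optimal, and if none is found the instance is infeasible. □

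In particular, the instances with $d=\lfloor n/2\rfloor$ are polynomially solvable. Unless $\mathrm P=\mathrm{NP}$, the theorem of Almeida et al. (2012) thus cannot be read as a statement about every function $d=f(n)$ in its range. It concerns each given integer $d$, and Theorem 1 covers all of these.

## 4. Conclusions

For every fixed $d\ge3$, the NP-hardness of the *md*-MST problem follows from identity (1): a node carrying $d-2$ pendant nodes meets its constraint exactly when it is not a leaf of the rest of the tree. Imposing this on all nodes but two leaves only Hamiltonian paths.

The argument also explains why the *md*-MST and $d$-MST problems are hard for the same reason. A tree is a path if all its degrees are at most 2, and also if all but two of them are at least 2. Pendant nodes shift either threshold from 2 to $d$.
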